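# How many difference pairs must a hereditary sparse quasi-Newton update store?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fletcher, Grothey and Leyffer estimate a sparse Hessian by fitting it to a bundle of recent difference pairs. In the dense case the SR1 update needs only the latest pair to retain every earlier quasi-Newton condition. We ask how far the bundle can be shortened without losing this hereditary property. We assume a quadratic function, a non-sparse diagonal, generic steps which the update does not choose, and an update which leaves an exact initial matrix unchanged.

For a chordal pattern the least number $\mu$ of pairs is exactly $s+1$, where $s$ is the largest overlap of two maximal cliques. An explicit update attains this number. For an arbitrary pattern we show that $\sigma<\mu(\mu+1)$ and $\mu\le\max(1,3\sigma-1)$, where $\sigma$ is the largest connectivity of a non-complete induced subgraph. Both bounds are sharp up to constant factors.

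For band matrices of half-bandwidth $b$ and order $n\ge b+2$, no pair can be saved. A smooth, non-degenerate update which stores and satisfies at most $b$ pairs almost surely never finds the Hessian. A hereditary update which may store arbitrary smooth information needs $b(n-b-1)$ numbers besides the matrix, and this is exact for $n\ge b(b+1)$.

**Keywords:** Sparse Hessian, hereditary property, limited memory, symmetric rank one update, lower bounds

## 1 Introduction

Suppose that a function $f:\mathbb R^n\to\mathbb R$ is to be minimized, and that its Hessian is unavailable but has a known sparsity pattern. A quasi-Newton method builds approximations $B^{(k)}$ from the steps $\delta^{(k)}$ and the gradient differences $\gamma^{(k)}$. If $f$ is quadratic with Hessian $A$, then $\gamma^{(k)}=A\delta^{(k)}$, and the *hereditary property* asks that

$$B^{(k)}\delta^{(j)}=\gamma^{(j)},\qquad j=1,\dots,k. \tag{1}$$

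An update with this property finds $A$ as soon as the data determine it.

We describe the pattern by a graph $G$ on $\{1,\dots,n\}$. Let $\Omega$ be the space of symmetric matrices $V$ with $V_{ij}=0$ whenever $i\ne j$ are not adjacent. The diagonal is thus non-sparse. For a matrix $\Delta$ with $n$ rows, put

$$\Omega(\Delta):=\{V\in\Omega:\ V\Delta=0\}.$$

We write $\Delta^\perp$ for the orthogonal complement of the columns of $\Delta$, and $\Delta_S$ for its rows with indices in $S$. A clique is a set of pairwise adjacent vertices. The patterns which can be factorized without fill-in are those with $G$ chordal.

When $G$ is complete, the symmetric rank one (SR1) update satisfies (1) using only $B^{(k-1)}$ and the latest pair (e.g. Fletcher [6]). Sparse updates which use one pair were given by Toint [18] and Fletcher [7]. To obtain quadratic termination, Fletcher, Grothey and Leyffer [8] instead collect the last $m$ pairs in matrices $\Delta,\Gamma$ and solve

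$$(CPP)\qquad \underset{B\in\Omega}{\text{minimize}}\ \ \|B\Delta-\Gamma\|_F^2 .$$

For chordal $G$ they show that uniqueness holds generically if and only if $m$ is at least the size of the largest clique. Fowkes, Gould and Scott [9] give recent algorithms based on stored pairs. Musco and Ramesh [16] nearly determine the number of matrix–vector products needed to approximate a matrix with a given pattern.

Such counts concern the pairs that must be *seen*. The dense case, in which $n$ pairs are seen and one is used at a time, shows that far fewer may have to be *kept*. Partitioned updating (Griewank and Toint [13]) carries this economy over to sums of element functions, but requires the gradient of each element. Here only the gradient of $f$ is available. Memory lower bounds are known for unstructured streaming problems (Dagan, Kur and Shamir [5]), but we know of no published bounds for hereditary updates in terms of the sparsity pattern.

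There are four further sections. Section 2 constructs a hereditary update with a short bundle, proves lower bounds on the length of the bundle, and shows when quadratic termination is impossible. Section 3 treats Jacobian matrices. Section 4 allows the update to store information other than difference pairs, and Section 5 draws some conclusions.

## 2 Sparse Hessian updates

We first specify the updates under consideration and give a sufficient condition for $p$ pairs to be enough. A necessary condition follows. The two agree for chordal patterns, and for other patterns both are controlled by one graph parameter.

### 2.1 Key idea

An update has *memory* $p\ge1$ if $B^{(k)}\in\Omega$ is a function of $k$, $B^{(k-1)}$ and the last $\min(k,p)$ pairs, including the current one. Like SR1, it may be undefined for some arguments. No continuity is assumed.

The update may also exclude degenerate steps. For each $k$ it specifies a dense open set of *admissible* matrices $\Delta^{(k)}=[\delta^{(1)}\dots\delta^{(k)}]$, such that $\Delta^{(k-1)}$ is admissible whenever $\Delta^{(k)}$ is. We call the update *hereditary* if the following hold for all $A,B^{(0)}\in\Omega$ and all admissible steps.

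* **(H1)** If $B^{(0)}=A$, then every $B^{(k)}$ is defined and equals $A$.
* **(H2)** Whenever $B^{(k)}$ is defined, it satisfies (1).
* **(H3)** Whenever $B^{(k-1)}$ is defined, there is a dense set of $\delta^{(k)}$ for which $\Delta^{(k)}$ is admissible and $B^{(k)}$ is defined.

The update sees $A$ only through the pairs, so (H1) gives

$$(A-B^{(0)})\Delta^{(k)}=0\quad\Longrightarrow\quad B^{(k)}=B^{(0)}. \tag{2}$$

Let $\mu=\mu(G)$ be the least memory of a hereditary update.

A matrix $\Delta$ is in *general position* if all its square submatrices are nonsingular. If such a matrix has $k$ columns, then

$$\text{every nonzero vector in }\Delta^\perp\text{ has at least }k+1\text{ nonzero entries.} \tag{3}$$

The idea of the construction is that, after a few steps, the error $A-B^{(k)}$ splits into dense blocks, each of which annihilates all past steps. The residuals of the separate blocks can be recovered from their sum, and SR1 can then be applied to each block. The splitting rests on the following lemma. It resembles the clique decomposition of semidefinite matrices of Agler, Helton, McCullough and Rodman [2]; see also Alfakih [3] on chordal stress matrices.

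**Lemma 1** *Let $\Delta\in\mathbb R^{n\times k}$ be in general position, and let $V$ be symmetric with $V\Delta=0$. Let $P,S$ be disjoint index sets with $|S|\le k$, and suppose that the rows of $V$ indexed by $P$ vanish outside $Q=P\cup S$. Then there is a symmetric $V'$, zero outside $Q\times Q$, which agrees with $V$ in these rows and satisfies $V'\Delta=0$.*

**Proof:**
Let $R$ be a right inverse of $\Delta_S$ and put $X=\Delta_PR$. Multiplying $V_{PP}\Delta_P+V_{PS}\Delta_S=0$ by $R$ gives $V_{PS}=-V_{PP}X$. Define

$$V'_{QQ}=\begin{bmatrix}I\\-X^T\end{bmatrix}V_{PP}\begin{bmatrix}I&-X\end{bmatrix}=\begin{bmatrix}I\\-X^T\end{bmatrix}\begin{bmatrix}V_{PP}&V_{PS}\end{bmatrix}.$$

The first expression shows symmetry, and the second gives the other properties. □

### 2.2 Computing the update

Given cliques $Q_1,\dots,Q_t$, define

$$S_j=Q_j\cap(Q_{j+1}\cup\dots\cup Q_t),\qquad P_j=Q_j\setminus S_j .$$

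Let $\Omega_j(\Delta)$ consist of the matrices in $\Omega(\Delta)$ which vanish outside $Q_j\times Q_j$. Suppose that $|S_j|\le p-1$ for all $j$, and admit the steps in general position.

For $k\le p$, take $B^{(k)}$ to be the solution of (CPP), formed from all $k$ pairs, which is nearest to $B^{(k-1)}$ in the Frobenius norm. For $k>p$, put $\delta=\delta^{(k)}$ and $r=\gamma^{(k)}-B^{(k-1)}\delta$. For each $j$, let $W$ consist of the $|S_j|$ steps preceding $\delta$, and put

$$X_j=W_{P_j}W_{S_j}^{-1}. \tag{4}$$

Compute in turn the vectors $z_1,\dots,z_t$, where $z_j$ vanishes outside $Q_j$ and

$$(z_j)_{P_j}=(r-z_1-\dots-z_{j-1})_{P_j},\qquad (z_j)_{S_j}=-X_j^T(z_j)_{P_j}. \tag{5}$$

The new matrix is

$$B^{(k)}=B^{(k-1)}+\sum_{j:\,z_j\ne0}\frac{z_jz_j^T}{z_j^T\delta}. \tag{6}$$

It lies in $\Omega$ because each $Q_j$ is a clique.

**Theorem 1** *Suppose that $|S_j|\le p-1$ for all $j$, and that*

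$$\Omega(\Delta)=\Omega_1(\Delta)+\dots+\Omega_t(\Delta) \tag{7}$$

*for every $\Delta$ in general position with at least $p$ columns. Then the above update is hereditary and has memory $p$.*

**Proof:**
The memory and (H1) are immediate. For $k\le p$ the update is always defined, and (1) holds because $A$ solves (CPP) with zero residual.

Let $k>p$. By induction, $E=A-B^{(k-1)}$ lies in $\Omega(\Delta^{(k-1)})$. Hence $E=\sum_jE_j$ with $E_j\in\Omega_j(\Delta^{(k-1)})$. We claim that $z_j=E_j\delta$.

If this holds for smaller indices, then $r-z_1-\dots-z_{j-1}=\sum_{l\ge j}E_l\delta$. No later clique meets $P_j$, so $z_j$ and $E_j\delta$ agree on $P_j$. Moreover $W^TE_j\delta=0$, and solving for the entries in $S_j$ gives the second equation in (5). This proves the claim.

Each $z_j$ is therefore orthogonal to all earlier steps, whether stored or not, and $\sum_jz_j=r$. Thus (6) satisfies (1). A denominator can vanish only if $\delta^TE_j\delta=0$ for some $E_j\ne0$, which gives (H3). □

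**Example: Tridiagonal Hessian**
Take $B^{(0)}=I$ and

$$A=I+\begin{bmatrix}1&-1&\cdot\\-1&3&-2\\ \cdot&-2&2\end{bmatrix},\qquad \Delta^{(2)}=\begin{bmatrix}1&1\\1&2\\1&3\end{bmatrix}.$$

Then $B^{(1)}=I$, and the second residual is $r=(-1,-1,2)^T$. The dense SR1 correction $rr^T/3$ would fill in position $(1,3)$. For the cliques $\{1,2\}$ and $\{2,3\}$, the decomposition (7) already holds after one step. Equation (5) gives $z_1=(-1,1,0)^T$ and $z_2=(0,-2,2)^T$, and (6) returns $A$.

### 2.3 Conditions for heredity

Let $H$ be a pattern on $h$ variables. If $V$ is symmetric, so is $\Delta^T(V\Delta)$. Call $\Delta\in\mathbb R^{h\times q}$ *saturating* for $H$ if it has rank $q$ and every $\Gamma$ with $\Delta^T\Gamma$ symmetric equals $V\Delta$ for some symmetric $V$ with pattern $H$.

For $\Delta$ of rank $q$, this says that $V\mapsto V\Delta$ attains the rank $hq-q(q-1)/2$. So if one $\Delta$ is saturating, then so are all $\Delta$ of the same size outside a proper algebraic set. Deleting columns preserves the property, since compatible data for the remaining columns can be extended by means of a dense symmetric matrix. Taking $\Gamma=[0\ \ r]$ shows that, for the pattern $H$,

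$$[W\ \ \delta]\text{ saturating}\quad\Longrightarrow\quad\{E\delta:\ E\in\Omega(W)\}=W^\perp . \tag{8}$$

We call $H$ *$d$-rigid* if it has a saturating matrix with $d+1$ columns. For $h\ge d+1$ this is generic rigidity in $\mathbb R^d$, by a known correspondence (cf. Gross and Sullivant [14]). A diagonal scaling brings the rows of a generic $\Delta$ to the form $(1,x_i^T)$, and $\Omega(\Delta)$ becomes the space of stress matrices of the framework with joints $x_i\in\mathbb R^d$. The rank of $V\mapsto V\Delta$ is then $h$ plus the rank of the rigidity matrix. Rigidity means that the latter rank is $hd-d(d+1)/2$ [10, Theorem 2.1].

**Theorem 2** *If $G$ has a non-complete induced subgraph which is $d$-rigid, with $d\ge1$, then $\mu(G)\ge d+1$.*

**Proof:**
Suppose that a hereditary update with memory $d$ exists. Let $U$ be the vertex set of the subgraph, and let $i,j\in U$ be distinct and non-adjacent. Choose an admissible $W=[\delta^{(1)}\dots\delta^{(d)}]$ in general position such that $[W\ \delta]_U$ is saturating for a dense open set of $\delta$.

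Any $d+1$ indices in $U$ which include $i$ and $j$ support a nonzero vector in $W^\perp$. By (3) its entries $i$ and $j$ are nonzero. By (8) there is therefore an $E\in\Omega(W)$, zero outside $U\times U$, whose rows $i$ and $j$ are nonzero.

Take $B^{(0)}=I$ and $A=I+E$, so that $B^{(d)}=I$ by (2). By (H3) we can choose the next step $\delta$ so that $B^{(d+1)}$ is defined, $[W\ \delta]_U$ is saturating, and $r=E\delta$ has $r_ir_j\ne0$. Put $C=B^{(d+1)}-I$. By (H2), $CW=0$ and $C\delta=r$.

Now let $v$ be any sufficiently small vector orthogonal to $r$, and obtain $W'$ from $W$ by adding $v$ to the first column. Then $[W'\ \delta]$ is still admissible, and still saturating on $U$. Since $r$ is supported on $U$ and orthogonal to $W'$, (8) gives an $E'\in\Omega(W')$ with $E'\delta=r$.

The run with Hessian $I+E'$ and steps $[W'\ \delta]$ again has $B^{(d)}=I$. Its last $d$ pairs are those of the first run, so it produces the same $B^{(d+1)}$. By (H2), $C(\delta^{(1)}+v)=0$, and hence $Cv=0$.

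The symmetric matrix $C$ thus annihilates $r^\perp$, so $C=\alpha rr^T$. Since $C\delta=r$, we have $\alpha\ne0$. But then $C_{ij}\ne0$, which contradicts $C\in\Omega$. □

Here $E$ can be taken arbitrarily small, and $E'$ close to $E$. The bound therefore persists if only well conditioned positive definite Hessians are allowed.

**Example revisited:**
Replace the first step by $(5,3,4)^T$ and the Hessian by $I+\frac1{21}yy^T+\frac23\bar y\bar y^T$, where $y=(-3,5,0)^T$ and $\bar y=(0,-4,3)^T$. Both $B^{(1)}$ and the second pair are unchanged. In either run (1) forces $B^{(2)}$ to be the Hessian, but the two Hessians differ.

For chordal patterns, Theorems 1 and 2 meet.

**Theorem 3** *Let $G$ be chordal, and let $s$ be the largest number of vertices common to two distinct maximal cliques, with $s=0$ if there is only one. Then $\mu(G)=s+1$.*

**Proof:**
Root a clique tree of $G$ and list the maximal cliques with children before parents (Blair and Peyton [4]). For $j<t$ the set $S_j$ is the intersection of $Q_j$ with its parent, so $\max_j|S_j|=s$.

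Let $\Delta$ be in general position with at least $s$ columns, and let $V\in\Omega(\Delta)$. All neighbours of vertices in $P_1$ lie in $Q_1$, so Lemma 1 applies to $P_1,S_1$. The rows of $V-V'$ indexed by $P_1$ vanish, and $S_1$ lies in a later clique. Hence $V-V'$ has the pattern formed by $Q_2,\dots,Q_t$. Repeating the argument proves (7), and Theorem 1 gives $\mu\le s+1$.

For the converse we may assume $s\ge1$. Let $Q,Q'$ be distinct maximal cliques with $|Q\cap Q'|=s$, and take $i\in Q\setminus Q'$. By maximality of $Q'$, some $j\in Q'$ is not adjacent to $i$. Then $(Q\cap Q')\cup\{i,j\}$ induces a complete graph on $s+2$ vertices with one edge removed.

For this pattern, let $V\Delta=0$, where $\Delta$ has $s+1$ columns in general position. By (3), rows $i$ and $j$ of $V$ vanish, and then so do the others. The map $V\mapsto V\Delta$ therefore has rank

$$\tfrac12(s+2)(s+3)-1=(s+2)(s+1)-\tfrac12s(s+1).$$

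The subgraph is $s$-rigid, and Theorem 2 applies. □

A band matrix of half-bandwidth $b$ and order $n\ge b+2$ has $s=b$, so all $b+1$ pairs used in [8] are needed. A block diagonal matrix with two or more dense blocks and one dense bordering row and column needs two pairs, however large the blocks. The proof also shows that a path on three vertices is 1-rigid. Hence, among all patterns, *a hereditary update with memory one exists only for direct sums of dense blocks*.

For a general pattern, let $\sigma\ge0$ be the least integer such that every non-complete induced subgraph can be disconnected by deleting at most $\sigma$ vertices. We use the theorem of Villányi [19] that every $d(d+1)$-connected graph is rigid in $\mathbb R^d$. The minimal set argument below adapts one used to isolate highly connected subgraphs (see Penev, Thomassé and Trotignon [17]).

**Theorem 4** *For every pattern, $\sigma<\mu(\mu+1)$ and $\mu\le\max(1,3\sigma-1)$.*

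**Proof:**
If $\sigma=0$, then $G$ is a disjoint union of cliques and $\mu=1$. Let $\sigma\ge1$. Then $G$ has a non-complete $\sigma$-connected induced subgraph. If $\sigma\ge\mu(\mu+1)$, this subgraph is $\mu$-rigid, contrary to Theorem 2.

For the upper bound we verify the hypotheses of Theorem 1 for the maximal cliques, with $p=3\sigma-1$. Any vertex set which is not a clique has a *separation*. By this we mean a partition $U_1\cup T\cup U_2$ with $|T|\le\sigma$, with $U_1,U_2$ non-empty, and with no edge between $U_1$ and $U_2$.

*The ordering.* Every family $\mathcal F$ of $t\ge1$ maximal cliques satisfies

$$\sum_{Q\in\mathcal F}|Q|-\Big|\bigcup_{Q\in\mathcal F}Q\Big|\le\sigma(t-1). \tag{9}$$

Indeed, for $t\ge2$ the union is not a clique and has a separation. The cliques which meet $U_1$, and those which do not, form two non-empty families whose unions overlap only within $T$. So (9) follows by induction.

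A vertex lying in $c\ge2$ of the cliques contributes $c-1\ge c/2$ to the left side of (9). Hence some clique shares at most $2\sigma-1$ vertices with the others. Placing it first and repeating gives an ordering with $|S_j|\le2\sigma-1\le p-1$.

*The decomposition.* Let $\Delta$ be in general position with at least $p$ columns, and let $0\ne V\in\Omega(\Delta)$. Let $U$ index the nonzero rows of $V$. For $P\subseteq U$, put

$$N(P)=\{j\notin P:\ V_{ij}\ne0\text{ for some }i\in P\}\subseteq U .$$

Since $N(U)$ is empty, there is a minimal non-empty $P\subseteq U$ with $|N(P)|\le2\sigma-1$. Put $S=N(P)$ and $Q=P\cup S$, and take $V'$ from Lemma 1.

For $j\in S$, row $j$ of $V'$ is nonzero, so by (3) it has at least $3\sigma$ nonzero entries. At least $\sigma+1$ of these lie in columns indexed by $P$, where $V'$ agrees with $V$. Thus every vertex of $S$ has more than $\sigma$ neighbours in $P$.

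Suppose that $Q$ is not a clique, and take a separation of $Q$. A vertex of $S\cap U_a$ has a neighbour in $P\setminus T$, and this neighbour lies in $U_a$. So both $U_1$ and $U_2$ meet $P$. One of them, say $U_1$, contains at most $\sigma-1$ vertices of $S$. Then $P\cap U_1$ is a non-empty proper subset of $P$, and

$$N(P\cap U_1)\subseteq T\cup(S\cap U_1).$$

The right side has at most $2\sigma-1$ elements, contradicting minimality.

Hence $Q$ is a clique, and $V'\in\Omega_j(\Delta)$ for some $j$. The nonzero rows of $V-V'\in\Omega(\Delta)$ are indexed by a subset of $U\setminus P$. Induction on $|U|$ proves (7). □

A family of patterns therefore admits hereditary updates of bounded memory exactly when $\sigma$ is bounded. Band matrices with $n\ge b+2$ have $\sigma=b$ and $\mu=\sigma+1$, so the upper bound has the right order. The next example, in the spirit of Lovász and Yemini [15], shows that the lower bound on $\mu$ can be attained to within one.

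**Example: A ring of dense blocks**
Let $p\ge3$, $t=p(p-1)/2$ and $c=t-1$. Arrange $t$ disjoint cliques $Q_1,\dots,Q_t$ of size $2c$ in a cycle. Join consecutive cliques by matchings of $c$ edges, using each vertex once. Deleting fewer than $2c$ vertices empties no clique and destroys at most one matching entirely. Hence $\sigma\ge p(p-1)-2$, and Theorem 4 gives $\mu\ge p-1$.

Let $\Delta$ have $p$ columns and rows $\Delta_i$, and let $V\in\Omega(\Delta)$. With cyclic indices, put

$$F_l=\sum_{i\in Q_l,\ j\in Q_{l+1}}V_{ij}\,\Delta_i\wedge\Delta_j .$$

Summing $\Delta_i\wedge(V\Delta)_i=0$ over $i\in Q_l$ gives $F_l=F_{l-1}$. Choose the rows so that the $l$-th matching supplies all but the $l$-th of the $t$ basis elements $e_a\wedge e_{a'}$, $a<a'$. Then the equations $F_1=\dots=F_t$ force all matching entries of $V$ to vanish. This is a rank condition, so it holds for all $\Delta$ outside a proper algebraic set.

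Admit only those steps in general position whose first $p$ columns avoid this set, together with their initial segments. Then (7) holds with every $S_j$ empty, and the proof of Theorem 1 gives $\mu\le p$.

### 2.4 Quadratic termination

If $G$ is chordal and its largest clique has size $m$, then (3) and (7) give $\Omega(\Delta^{(m)})=\{0\}$. Barring breakdown, the update of Section 2.2 thus has $B^{(m)}=A$. One might hope that a shorter bundle merely delays this event. We show that it can prevent it altogether.

In this subsection (H1)–(H3) are dropped, and we consider updates with memory $p$ which satisfy the pairs they store. At iteration $k$ write $B=B^{(k-1)}$, $\delta=\delta^{(k)}$ and $r=\gamma^{(k)}-B\delta$. Let $W$ hold the $\min(k-1,p-1)$ preceding steps. Their gradient differences are $BW$, and $r\in W^\perp$. So the update has the form $B_+=\Psi_k(B,r,W,\delta)$, where

$$(B_+-B)W=0,\qquad (B_+-B)\delta=r. \tag{10}$$

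Call the update *regular* if each $\Psi_k$ is continuously differentiable on its domain, an open set of such arguments with $[W\ \delta]$ of full column rank, and if its derivative with respect to $(B,r)$ maps onto $\Omega$ almost everywhere. The last requirement is automatic when $B_+-B$ depends only on $r$, $W$ and $\delta$. For generic steps this covers Toint's update [18] and the least change solution of (CPP) with $p$ pairs.

Some condition such as (H1) or regularity is needed to stop $B$ from being used as a store for old steps. In the tridiagonal case one could write the ratios $\delta^{(1)}_{i+1}/\delta^{(1)}_i$ into the off-diagonal of $B^{(1)}$, and choose the diagonal to satisfy the first pair. That pair could then be read back, up to scale, at the next iteration.

**Theorem 5** *Let $G$ be non-complete and $p$-rigid, and consider a regular update with memory $p$. Let $k\ge p$. For almost all $A,B^{(0)}\in\Omega$ and $\delta^{(1)},\dots,\delta^{(k)}$, either $B^{(k)}$ is undefined, or the null space of $A-B^{(k)}$ is exactly the span of the last $p$ steps. In particular, almost surely no iterate equals $A$.*

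**Proof:**
We first note that

$$\text{for almost all }Y\in\mathbb R^{n\times p},\text{ almost all }E\in\Omega(Y)\text{ have rank }n-p. \tag{11}$$

It suffices to find one such $E$ for generic $Y$. For $p=1$, use a diagonally scaled Laplacian of the connected graph $G$. For $p\ge2$ we use two known results, stated in [10, Theorems 2.10 and 2.8]. By a theorem of Jordán, a graph which is rigid in $\mathbb R^p$ is globally rigid in $\mathbb R^{p-1}$. By Gortler, Healy and Thurston [12], if it has $n\ge p+1$ vertices, then each of its generic frameworks in $\mathbb R^{p-1}$ has a stress matrix of rank $n-p$.

The *state* after iteration $k$ is $(B^{(k)},E,Y)$, where $E=A-B^{(k)}$ and $Y$ holds the last $\min(k,p)$ steps. By (10), $E\in\Omega(Y)$. Outside a null set, any $p+1$ or fewer consecutive steps are saturating and in general position. The states then form a vector bundle over an open set of matrices $Y$.

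We show that the transition from a state and a new step to the next state is a submersion almost everywhere. Preimages of null sets under such maps are null, so the theorem then follows from (11) by composition. The transition retains $W$ and $\delta$. We may therefore fix these, and show that the derivative of

$$(B_+,E_+)=(B_+,\ E+B-B_+)$$

is onto $\Omega\times\Omega([W\ \delta])$. Dots denote variations.

If $k\le p$, no step is discarded. By (8), $(B,E)\mapsto(B,r)$ is a linear map onto $\Omega\times W^\perp$. So at almost every point $\dot B_+$ can be given any value. The variations $\dot B=0$, $\dot E\in\Omega([W\ \delta])$ have image $(0,\dot E)$. Hence the derivative is onto.

Let $k>p$, and let $u=\delta^{(k-p)}$ be the discarded step. The variables are now $B$, $u$ and $E\in\Omega([u\ W])$. By (8), the map $(B,u,E)\mapsto(B,u,r)$ is a submersion to the set of triples with $r\in[u\ W]^\perp$. Where $r\ne0$, the further projection to $(B,r)\in\Omega\times W^\perp$ is a submersion, and along its fibres $u$ ranges over an open subset of $r^\perp$. We may thus discard a null set of pairs $(B,r)$ and, for each remaining pair, a null set of $u\in r^\perp$.

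Accordingly, assume that the derivative of $\Psi_k$ with respect to $(B,r)$ is onto, and that $r_ir_j\ne0$ for some non-adjacent $i\ne j$. The kernel of this derivative has dimension $\dim W^\perp$. By (10), its elements satisfy $\dot BW=0$ and $\dot r=-\dot B\delta$. Their first components therefore form a space $\mathcal K\subseteq\Omega(W)$ of the same dimension.

Suppose that the quadratic form of every $K\in\mathcal K$ vanishes on $r^\perp$. Then each $K$ has the form $rw^T+wr^T$, and $KW=0$ gives $w\in W^\perp$. By dimension, every $w\in W^\perp$ occurs. Taking $w=r$ gives $rr^T\in\Omega$, which is false. So for almost all $u\in r^\perp$,

$$u^TKu\ne0\quad\text{for some }K\in\mathcal K. \tag{12}$$

Consider a point at which (12) holds and $E$ has rank $n-p$. The tangent vectors $(\dot B,\dot u,\dot E)$ satisfy $\dot E\in\Omega(W)$ and $\dot Eu+E\dot u=0$. By a dimension count, all solutions of these equations are tangent. The range of $E$ is $[u\ W]^\perp$, and $\dot Eu$ is orthogonal to $W$. Hence the possible $\dot E$ form the space

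$$\mathcal T=\{\dot E\in\Omega(W):\ u^T\dot Eu=0\}.$$

Since the map to $(B,r)$ is a submersion, $\mathcal T\delta=W^\perp$, and $\dot B_+$ can again be given any value.

It remains to obtain all of $\{0\}\times\Omega([W\ \delta])$. Variations with $\dot B=0$ and $\dot E\delta=0$ give every $(0,\dot E)$ in this space with $u^T\dot Eu=0$. Next take $\dot B=K$ from (12), and choose $\dot E\in\mathcal T$ with $\dot E\delta=-K\delta$. The image is $(0,\dot E+K)$, and $u^T(\dot E+K)u\ne0$. This supplies the remaining direction. □

For a band pattern with $n\ge b+2$, take $b+1$ columns in general position. Applying (3) row by row shows that $V\mapsto V\Delta$ is injective, and so has rank $n(b+1)-b(b+1)/2$. The pattern is therefore $p$-rigid for every $p\le b$. With $b+1$ pairs the Hessian is found in $b+1$ steps. With one pair fewer, a regular update almost surely never finds it.

## 3 Sparse Jacobian updates

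Now let $\Omega$ be the space of all matrices with a given pattern, with no symmetry imposed, and let the $\gamma^{(k)}$ be residual differences of a linear system. The definitions of Section 2.1 carry over. Let $m\ge1$ be the largest number of non-sparse entries in a row. Both [8] and the projected updates of Gay and Schnabel [11] retain old conditions by storing old steps. Without symmetry, no part of the bundle can be dispensed with.

**Theorem 6** *For every Jacobian pattern, the least memory of a hereditary update is $m$.*

**Proof:**
For steps in general position, the least change solution of (CPP) satisfies (1) for $k\le m$, and $B^{(m)}=A$ by (3). So memory $m$ suffices.

Suppose that memory $p<m$ suffices, and let row $i$ have $m$ non-sparse entries. Take an admissible $W$ with $p$ columns in general position. Let $a\in W^\perp$ be nonzero and have the pattern of row $i$. For $A=B^{(0)}+e_ia^T$, (2) gives $B^{(p)}=B^{(0)}$. Choose $\delta$ so that $[W\ \delta]$ is in general position, $a^T\delta\ne0$, and $C=B^{(p+1)}-B^{(0)}$ is defined.

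Add any sufficiently small $v$ to the first column of $W$ to obtain $W'$. Since $m\ge p+1$, some $a'$ with the same pattern satisfies $a'^TW'=0$ and $a'^T\delta=a^T\delta$. The two runs give the update the same arguments at iteration $p+1$, so (H2) yields $Cv=0$. Hence $C=0$, which contradicts $C\delta=(a^T\delta)e_i$. □

## 4 Storage in an implementation

An implementation need not keep the pairs themselves. Let it carry $B^{(k)}$ and a vector $w^{(k)}\in\mathbb R^M$ between iterations, with $w^{(0)}$ fixed. Both are computed from $k$, $B^{(k-1)}$, $w^{(k-1)}$ and the current pair. Heredity is again defined by (H1)–(H3).

Counting real numbers is meaningful only under a smoothness assumption (cf. Abelson [1]). We require only that, in runs with $A=B^{(0)}$, the vector $w^{(k)}$ be a continuously differentiable function of the admissible steps.

**Theorem 7** *Let $G$ be chordal and non-complete, with largest clique of size $m$. Suppose that it has a clique tree in which adjacent cliques always share exactly $s\ge1$ vertices. Then every hereditary update of the above kind has*

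$$M\ge s(n-m),$$

*and equality can be attained when $n\ge sm$.*

**Proof:**
For attainment, root the tree at a largest clique. In the first $s$ iterations use the least change solution of (CPP). Only the steps need be kept, since (1) recovers the $\gamma^{(j)}$. They occupy at most $(s-1)n\le s(n-m)$ numbers.

At iteration $s$, form the matrices $X_j$, $j<t$, from $W=\Delta^{(s)}$ and discard the steps. The sets $P_j$, $j<t$, partition the complement of the root, so these matrices have $s(n-m)$ entries. From then on use (5) and (6) with the fixed $X_j$. The proof of Theorem 1 applies, because it allows $W$ to consist of any earlier steps, and because (7) holds for $s$ or more columns by the proof of Theorem 3.

For the lower bound, let $\Delta\in\mathbb R^{n\times s}$ be in general position. Let $Y_j$ be the space of vectors in $\Delta^\perp$ supported on $Q_j$. Its dimension is $|Q_j|-s\ge1$, and these dimensions add up to $n-s$. If $\sum_j y_j=0$ with $y_j\in Y_j$, then $y_1$ is supported on $S_1$ and vanishes by (3). The same then holds for $y_2,y_3,\dots$ in turn. Thus

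$$\Delta^\perp=Y_1\oplus\dots\oplus Y_t. \tag{13}$$

Write $r_j$ for the component of $r\in\Delta^\perp$ in $Y_j$. If $[\Delta\ \delta]$ is in general position, there are $y_j\in Y_j$ with $y_j^T\delta=1$. Then

$$E=\sum_j\big(r_jy_j^T+y_jr_j^T-(r_j^T\delta)y_jy_j^T\big)\quad\text{satisfies}\quad E\in\Omega(\Delta),\ \ E\delta=r. \tag{14}$$

Let $w(\Delta)$ be the value of $w^{(s)}$ when $A=B^{(0)}=I$. Choose a non-empty open set of admissible $\Delta$ in general position on which the derivative of $w$ has constant rank. A non-empty level set $\mathcal L$ in it is a manifold of dimension at least $ns-M$. On the manifold

$$\{(\Delta,r):\ \Delta\in\mathcal L,\ r^T\Delta=0\},$$

the projection to $r$ has constant rank in some non-empty open set $\mathcal O$. Fix $\Delta$ such that $\mathcal R=\{r:(\Delta,r)\in\mathcal O\}$ is non-empty. This set is open in $\Delta^\perp$. Let $\mathcal D$ be the tangent space of $\mathcal L$ at $\Delta$, and define

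$$\Phi_r(D)=(r_1^TD,\dots,r_t^TD),\qquad D\in\mathcal D .$$

We claim that $\Phi_r$ has rank at most $s$ for every $r\in\Delta^\perp$.

By (14), any element of $\mathcal R$ has the form $E\delta$, with $E\in\Omega(\Delta)$ and $[\Delta\ \delta]$ in general position. Take $A=I+E$ and $B^{(0)}=I$. By (H3), after an arbitrarily small change in $\delta$, the matrix $C=B^{(s+1)}-I$ is defined. The vectors $r=E\delta\in\mathcal R$ obtained in this way are dense in $\mathcal R$. Consider one of them.

Let $D\in\mathcal D$ satisfy $r^TD=0$. By the constant rank theorem, $D$ is the initial velocity of a curve $\Delta(\tau)$ in $\mathcal L$ with $\Delta(0)=\Delta$ and $r^T\Delta(\tau)=0$. For small $\tau$, (14) gives $E(\tau)\in\Omega(\Delta(\tau))$ with $E(\tau)\delta=r$. The runs with Hessians $I+E(\tau)$ and steps $[\Delta(\tau)\ \delta]$ all have the same $B^{(s)}$, the same $w^{(s)}$ and the same next pair. By (H2), $C\Delta(\tau)=0$, and so $CD=0$.

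By (7), $C=\sum_jC_j$ with $C_j\in\Omega_j(\Delta)$. The columns of $C_j$ lie in $Y_j$, so (13) gives $C_j\delta=r_j$ and $C_jD=0$. Hence $r_j^TD=\delta^TC_jD=0$ for all $j$.

Thus the $s$ equations $r^TD=0$ imply $\Phi_r(D)=0$, and $\Phi_r$ has rank at most $s$. Its minors of order $s+1$ are polynomials in $r$ which vanish on a dense subset of $\mathcal R$. They vanish identically, and the claim follows.

Finally choose $m-s$ vectors in $\Delta^\perp$ whose components in $Y_j$ span $Y_j$ for every $j$. The common kernel of the corresponding maps $\Phi_r$ has codimension at most $s(m-s)$ in $\mathcal D$. Its elements have columns orthogonal to $\Delta^\perp$, so its dimension is at most $s^2$. Therefore

$$ns-M\le\dim\mathcal D\le s(m-s)+s^2=sm. \qquad\square$$

The theorem covers band, arrowhead and bordered block diagonal patterns. For a tridiagonal Hessian, exactly $n-2$ numbers are needed besides $B$.

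Once the $X_j$ are stored, (5) and (6) cost $\mathcal O(\sum_j|Q_j|^2)=\mathcal O(mL)$ operations, where $L=\dim\Omega$. This is the order of one conjugate gradient iteration for (CPP) in [8].

## 5 Conclusions

Under (H1)–(H3), the bundle used in [8] is as short as possible for every Jacobian pattern and for band Hessians with $n\ge b+2$. For chordal Hessians in general, the size of the cliques determines how many pairs must be seen, while their overlap determines how many must be kept. For other patterns Theorem 4 decides when bounded memory suffices, but we have no exact formula for $\mu$.

It is asked in [8] whether the next approximation can be found more directly from the change in the bundle. Formula (6) does this for chordal patterns and quadratic functions. For other functions it still satisfies the latest quasi-Newton condition whenever it is defined, but it need not solve (CPP). Its denominators would need safeguards as in SR1, and we make no claim about its numerical performance.

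The lower bounds concern updates which must accept generic steps. A method which chooses its own steps may stay within the exceptional sets, and how much memory this can save is not settled here.

## References

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, Journal of the ACM, 27:384–392, 1980.

[2] J. Agler, J.W. Helton, S. McCullough and L. Rodman, *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra and its Applications, 107:101–149, 1988.

[3] A.Y. Alfakih, *On stress matrices of chordal bar frameworks in general position*, arXiv:1205.3990, 2012.

[4] J.R.S. Blair and B. Peyton, *An introduction to chordal graphs and clique trees*, in Graph Theory and Sparse Matrix Computation, pages 1–29, Springer, New York, 1993.

[5] Y. Dagan, G. Kur and O. Shamir, *Space lower bounds for linear prediction in the streaming model*, Conference on Learning Theory, 2019.

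[6] R. Fletcher, *Practical Methods of Optimization*, 2nd edition, John Wiley, Chichester, 1987.

[7] R. Fletcher, *An optimal positive definite update for sparse Hessian matrices*, SIAM Journal on Optimization, 5:192–218, 1995.

[8] R. Fletcher, A. Grothey and S. Leyffer, *Computing sparse Hessian and Jacobian approximations with optimal hereditary properties*, in Large-Scale Optimization with Applications, Springer, New York, 1997.

[9] J.M. Fowkes, N.I.M. Gould and J.A. Scott, *Approximating large-scale Hessian matrices using secant equations*, Preprint STFC-P-2024-001, 2024.

[10] D. Garamvölgyi and T. Jordán, *Minimally globally rigid graphs*, European Journal of Combinatorics, 108:103626, 2023. Theorem numbers refer to arXiv:2202.11617.

[11] D.M. Gay and R.B. Schnabel, *Solving systems of nonlinear equations by Broyden's method with projected updates*, in Nonlinear Programming 3, pages 245–281, Academic Press, New York, 1978.

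[12] S.J. Gortler, A.D. Healy and D.P. Thurston, *Characterizing generic global rigidity*, American Journal of Mathematics, 132:897–939, 2010.

[13] A. Griewank and Ph.L. Toint, *Partitioned variable metric updates for large structured optimization problems*, Numerische Mathematik, 39:119–137, 1982.

[14] E. Gross and S. Sullivant, *The maximum likelihood threshold of a graph*, Bernoulli, 24:386–407, 2018.

[15] L. Lovász and Y. Yemini, *On generic rigidity in the plane*, SIAM Journal on Algebraic and Discrete Methods, 3:91–98, 1982.

[16] C. Musco and I. Ramesh, *Nearly instance optimal sparse matrix approximation from matrix-vector products*, arXiv:2606.12179, 2026.

[17] I. Penev, S. Thomassé and N. Trotignon, *Isolating highly connected induced subgraphs*, arXiv:1406.1671, 2014.

[18] Ph.L. Toint, *On sparse and symmetric matrix updating subject to a linear equation*, Mathematics of Computation, 31:954–961, 1977.

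[19] S. Villányi, *Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$*, arXiv:2312.02028, 2023.
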